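\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bAz}{\bm{A}_\star}
\newcommand{\bhA}{\widehat{\bm{A}}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bhW}{\widehat{\bm{W}}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{\bf The Computational Limits of Model-free Weighting\\ in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free weighting corrects for non-uniform missingness with weights computed from the observed pattern alone. It is known to work for the squared loss and a correctly specified target. We determine how far it can go beyond this case. Suppose each entry of an $n\times n$ matrix is observed with an unknown probability of at least $d/n$. With unlimited computation, model-free weights balance all Lipschitz losses at the rate $d^{-1/2}$, as the true inverse probabilities do. In polynomial time, assuming the subexponential hardness of learning parity with noise, the rate is governed instead by how well the loss is approximated by polynomials of roughly logarithmic degree. For the absolute loss it is only a power of $1/\log n$. The gap persists for estimators that use the responses. For a misspecified target with smoothness $s$ and $d\ge n^{\Omega(1)}$, the best polynomial-time excess risk is $(\log n)^{-2s+o(1)}$, although $d^{-1/2}$ is attainable with either the true probabilities or unlimited time. The spectral weights of Wang, Wong, Mao and Chan attain the polynomial-time rate. We also prove, without any hardness assumption, that for fixed $d$ and every class of test matrices, no low-degree weighting rule improves on these weights by more than a constant factor and an additive $O(d^{-1/2})$.
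\end{abstract}

\section{Introduction}

The entries of a ratings matrix are seldom missing uniformly. An average over the observed entries is then a biased version of the average over all entries. This bias matters when a fitted matrix is evaluated. It also matters when the fitted class does not contain the target, because the sampling pattern then decides which approximation is returned.

Existing corrections fall into two groups. The first weights each observation by its inverse observation probability, which is known or is estimated under a model (Schnabel et al., 2016; Ma and Chen, 2019; Mao et al., 2021; see Chen et al., 2026, for a recent account). When the probabilities are right, one set of weights serves every loss and tolerates misspecification. The second group uses no such model. Wang et al.\ (2021) choose weights that make the weighted pattern close to the all-ones matrix in spectral norm, and prove that they balance the squared loss over a max-norm ball. Related spectral conditions and reweightings appear in Heiman et al.\ (2014), Cheng and Ge (2018) and Kelner et al.\ (2024). The guarantees in this group concern targets that have low rank or small max norm, up to noise.

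This leaves open whether model-free weights can replace the true probabilities. Wang et al.\ motivate weighting by misspecification, but their recovery theorem excludes it. They adopt the spectral norm as a relaxation for computational reasons, and it is not known what the relaxation gives up or whether a better one exists. We answer these questions in three steps.

First, we show that the probabilities are statistically unnecessary for uniform balance, but computationally valuable. Without the relaxation, model-free weights balance all Lipschitz losses at the inverse-probability rate. The error of the spectral weights is controlled by polynomial approximation of the loss. Under the hardness of learning parity with noise (LPN), every polynomial-time rule obeys a corresponding lower bound, for every loss.

Second, we show that the spectral relaxation is optimal in a general sense. Any example on which it performs badly can be converted into a missing mechanism on which all low-degree weighting rules perform badly, with only a constant factor lost. This holds for every class of test matrices. It implies that real analyticity of the loss decides whether such rules can have a polynomial rate.

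Third, we determine the polynomial-time rate for completion under a smooth form of misspecification. The lower bound covers all efficient estimators, whether or not they use weights. It is matched by the estimator of Wang et al.

The table summarizes the rates for $n^c\le d\le n/2$. Its last column assumes subexponential hardness of LPN, and $\varepsilon>0$ is arbitrary.

\begin{center}\small
\begin{tabular}{lcccc}
\toprule
 & Known & \multicolumn{3}{c}{Unknown probabilities}\\
 & probabilities & Unlimited time & Spectral weights & Any efficient method\\
\midrule
Absolute loss & $O(d^{-1/2})$ & $O(d^{-1/2})$ & $O(\log^{-1}n)$ & $\Omega(\log^{-3/2-\varepsilon}n)$\\
All Lipschitz losses & $O(d^{-1/2})$ & $O(d^{-1/2})$ & $O(\log^{-1}n)$ & $\Omega(\log^{-1-\varepsilon}n)$\\
Excess risk & $O(d^{-1/2})$ & $O(d^{-1/2})$ & $O(\log^{-2s}n)$ & $\Omega(\log^{-2s-\varepsilon}n)$\\
\bottomrule
\end{tabular}
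\end{center}

The closest conceptual precedent is Robins and Ritov (1997), who showed that known observation probabilities can be statistically indispensable when the outcome regression is unrestricted. Here the obstruction is purely computational. Computational limits for other missing data problems are studied by Verchand et al.\ (2026). We credit the sources of our techniques where they are used.

\section{Background}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms. The max norm $\|\bm B\|_{\max}$ is the infimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over representations $B_{ij}=\langle u_i,v_j\rangle$. The symbol $\circ$ is the Hadamard product, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\bJ$ is the all-ones matrix. Scalar functions act on matrices entry by entry. For $n\times n$ matrices,
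\begin{equation}\label{eq:max}
\|\bm B\|_\infty\le\|\bm B\|_{\max},\qquad \|\bm B\|_*\le n\|\bm B\|_{\max},\qquad \|\bm B_1\circ\bm B_2\|_{\max}\le\|\bm B_1\|_{\max}\|\bm B_2\|_{\max}.
\end{equation}
The last inequality follows by taking tensor products of the factors. Constants $c,C>0$ may change between lines and depend only on their subscripts. A quantity is $n^{-\omega(1)}$ if it decays faster than every power of $1/n$.

\subsection{Setup}
The target is $\bAz\in\mathbb R^{n\times n}$, and $\bm Y=\bAz+\bm\epsilon$. We observe the pattern $\bT\in\{0,1\}^{n\times n}$ and the responses $\bT\circ\bm Y$. The matrix $\bPi$ of observation probabilities $\pi_{ij}$ is unknown, apart from a lower bound $\pi_L$ on its entries. We put
\[
d=n\pi_L\ge1 .
\]
The symbol $\sup_{\bPi}$ ranges over $[\pi_L,1]^{n\times n}$. As in Wang et al.\ (2021), $\bPi$ may depend on $\bAz$.

\subsection{Squared Loss Versus General Losses}
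A \emph{test class} $\cF$ is a nonempty set of square matrices, of all sizes and with entries in $[-1,1]$, that is closed under re-indexing. That is, if $\bF\in\cF$ is $q\times q$ and $x,y\in\{1,\dots,q\}^n$, then $(F_{x_iy_j})_{i,j\le n}\in\cF$. The \emph{balancing error} of weights $\bW$ is
\[
S_{\cF}(\bW)=\sup_{\bF\in\cF\cap\mathbb R^{n\times n}}\frac1{n^2}\,\big|\langle\bT\circ\bW-\bJ,\bF\rangle\big| .
\]
It is the largest discrepancy between a weighted average of observed entries and the corresponding full average.

A \emph{loss} is a $1$-Lipschitz function $\ell:[-1,1]\to[-1,1]$. It defines the test class $\{\ell(\bDe):\|\bDe\|_{\max}\le1\}$, whose balancing error we denote by $S_\ell$. Other radii are covered by rescaling $\ell$. The quadratic loss gives the uniform balancing error of Wang et al. The absolute and check losses correspond to mean absolute error and quantile criteria.

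We also use the larger class $\cF_{\Lip}$, with error $S_{\Lip}$. It consists of all matrices $\phi(\bm U,\bm V)$, where $\|\bm U\|_{\max},\|\bm V\|_{\max}\le1$ and $\phi:[-1,1]^2\to[-1,1]$ is $1$-Lipschitz in each argument.

\section{Empirical Risk Balancing}

\subsection{Propensity Weights and Balancing Weights}
The benchmark is $\bW^\diamond=(\pi_{ij}^{-1})$, which requires $\bPi$. A \emph{weighting rule} may depend only on $\bT$, $n$ and $\pi_L$. Let
\[
\mathcal W=\big\{\bW:\ W_{ij}\ge1,\ \|\bT\circ\bW\|_F\le 3n/\sqrt{\pi_L}\big\},
\]
a set that always contains $\bJ$. We compare two rules:
\[
\bW^\dagger\in\arg\min_{\bW\in\mathcal W}S_{\Lip}(\bW),\qquad \bhW\in\arg\min_{\bW\in\mathcal W}\|\bT\circ\bW-\bJ\| .
\]
The first minimizes a balancing error directly. The second gives the \emph{spectral weights} of Wang et al., with their tuning parameter set to $3n/\sqrt{\pi_L}$.

\subsection{The Cost of the Relaxation}
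The largest error compatible with spectral balance at level $\lambda$ is
\[
\Psi_{\cF}(\lambda)=\sup\Big\{\frac{|\langle\bK-\bJ,\bF\rangle|}{q^2}:\ q\ge1,\ \bK\in[0,\infty)^{q\times q},\ \|\bK-\bJ\|\le\lambda q,\ \bF\in\cF\cap\mathbb R^{q\times q}\Big\}.
\]
We write $\Psi_\ell$ for the class of a loss $\ell$, and relate it to two one-dimensional quantities. Let $E_k(\ell;\rho)$ be the error of the best uniform approximation to $\ell$ on $[-\rho,\rho]$ by polynomials of degree at most $k$, and let $E_k(\ell)=E_k(\ell;1)$. For even $m\ge2$, define the normalized differences
\[
\nabla_h^m\ell(t)=2^{-m}\sum_{r=0}^m(-1)^r\binom mr\ell\big(t+h(r-m/2)\big),\qquad 
\omega_m(\ell)=\sup_{h\ge0,\ |t|+mh\le1}|\nabla^m_h\ell(t)| .
\]

\begin{lem}\label{lem:approx}
Let $\ell$ be a loss and let $m\ge2$ be even.
\begin{enumerate}
\item[(a)] If $m\ge\log_2d$, then $\Psi_\ell(d^{-1/2})\ge\omega_m(\ell)$.
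\item[(b)] For every integer $k\ge0$, $\ \Psi_\ell(d^{-1/2})\le3E_k(\ell)+6\cdot3^kd^{-1/2}$.
\item[(c)] For every $\rho\in(0,1)$, $\ E_{C_\rho m}(\ell;\rho)\le C_\rho\{m^{3/2}\omega_m(\ell)+2^{-m/5}\}$.
\end{enumerate}
\end{lem}

All proofs are in the supplementary material. Part (b) uses polynomial approximation as Shalev-Shwartz et al.\ (2011) do for kernel halfspaces. Part (c) is a local counterpart of the periodic Jackson--Stechkin inequality of Foucart et al.\ (2009). The normalization $2^{-m}$ is essential there, since our lower bounds are in terms of $\omega_m$.

\subsection{Computation}
A rule or estimator is \emph{efficient} if it is computed by randomized circuits of size polynomial in $n$, with outputs bounded by a polynomial in $n$. This includes randomized polynomial-time algorithms with such outputs. The weights may be negative. The program for $\bhW$ is convex and can be solved efficiently to any inverse polynomial accuracy.

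For fixed $d$, a rule is \emph{low-degree} if it has two properties. Each $W_{ij}$ is a polynomial in the entries of $\bT$ of degree at most $n^{1/30}$. For each fixed $d'$ and all large $n$, we have $\E\|\bT\circ\bW\|_F^2\le n^{7/2}$ whenever $\bPi\in[d/n,d'/n]^{n\times n}$. For comparison, $\E\|\bT\circ\bW^\diamond\|_F^2\le n^3/d$. Low-degree bounds are a standard form of evidence for computational hardness (Schramm and Wein, 2022), although they do not imply it.

\section{Estimation of $\bAz$}

Fix an integer $s\ge1$. We model misspecification by an unknown link applied to latent scores:
\[
\mathcal M_s=\Big\{g(\bm Z):\ \|\bm Z\|_{\max}\le1,\ \max_{0\le j\le s}\ \sup_{|x|\le1}|g^{(j)}(x)|\le1\Big\}.
\]
The link need not be monotone, and a member of $\mathcal M_s$ may have a very large max norm. We ask only to compete with the best matrix in the unit max-norm ball, with all entries counted equally:
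\[
\mathcal E(\bhA)=\frac1{n^2}\|\bhA-\bAz\|_F^2-\min_{\|\bA\|_{\max}\le1}\frac1{n^2}\|\bA-\bAz\|_F^2 .
\]
For nonnegative weights, let
\[
\bhA_{\bW}\in\arg\min_{\|\bA\|_{\max}\le1}\sum_{i,j}T_{ij}W_{ij}(Y_{ij}-A_{ij})^2 .
\]
This is a semidefinite program. With $\bW=\bhW$, it is the estimator of Wang et al.\ with radius one and no nuclear-norm penalty.

\section{Theoretical Properties}

The first assumption is in force throughout. The second is used only where stated.

\begin{assumption}\label{ass:data}
The $T_{ij}$ are independent Bernoulli variables with means $\pi_{ij}\ge\pi_L$. The $\epsilon_{ij}$ are independent of each other and of $\bT$, with mean zero and variance at most one.
\end{assumption}

\begin{assumption}[LPN]\label{ass:lpn}
Let $m=m_n\le n$ be even, and let $b$ be uniform on $\{0,1\}^{2m}$. A sample is a pair $(a,(-1)^{\langle a,b\rangle}\xi)$, where $a$ is uniform on $\{0,1\}^{2m}$ and $\xi$ is an independent sign with mean $1/2$. Every family of randomized circuits of size polynomial in $n$, given independent samples, outputs $b$ with probability $n^{-\omega(1)}$.
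\end{assumption}

The usual polynomial hardness of LPN permits $m_n\asymp n^\varepsilon$ for every $\varepsilon\in(0,1)$. The fastest algorithm known to us in dimension $k$ takes time $2^{O(k/\log k)}$ (Blum et al., 2003). By \emph{subexponential hardness} we mean that, for every $\gamma\in(0,1)$ and large $k$, circuits of size $2^{k^\gamma}$ succeed with probability at most $2^{-k^\gamma}$. This permits $m_n\asymp(\log n)^{1+\varepsilon}$ for every $\varepsilon>0$.

We begin with what is possible when computation is free.

\begin{thm}\label{thm:ideal}
For every $\bPi$, both $\E S_{\Lip}(\bW^\diamond)$ and $\E S_{\Lip}(\bW^\dagger)$ are at most $Cd^{-1/2}$.
\end{thm}

The spectral weights satisfy the following bound. They do not depend on the class or the loss.

\begin{thm}\label{thm:spectral}
For every $\bPi$ and every test class, $\E S_{\cF}(\bhW)\le C\,\Psi_{\cF}(d^{-1/2})$. In particular,
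\[
\E S_\ell(\bhW)\le C\min_{k\ge0}\big\{E_k(\ell)+3^kd^{-1/2}\big\}
\qquad\text{and}\qquad
\E\sup_\ell S_\ell(\bhW)\le\frac{C}{\log(2d)} .
\]
\end{thm}

For the quadratic loss, $k=2$ gives the rate $d^{-1/2}$. For general losses, Theorem \ref{thm:spectral} needs $d=e^{O(1/\varepsilon)}$ to guarantee error $\varepsilon$, whereas Theorem \ref{thm:ideal} needs $d=O(\varepsilon^{-2})$. The next result shows that no efficient rule can close this gap.

\begin{thm}\label{thm:lpn}
Suppose Assumption \ref{ass:lpn} holds and $\pi_L\le1/2$. There is a prior on $\bPi\in\{\pi_L,5\pi_L/3\}^{n\times n}$ under which every efficient weighting rule satisfies
\[
\E S_\ell(\bW)\ge\frac18\,\omega_m(\ell)-n^{-\omega(1)},
\]
uniformly over all losses $\ell$. Consequently, for every $\rho\in(0,1)$,
\[
\sup_{\bPi}\E S_\ell(\bW)\ge c_\rho\,m^{-3/2}E_{C_\rho m}(\ell;\rho)-n^{-\omega(1)} .
\]
\end{thm}

When $d\ge n^c$, Theorems \ref{thm:spectral} and \ref{thm:lpn} thus bracket the best efficient error by approximation errors of degrees $c'\log n$ and $(\log n)^{1+\varepsilon}$. The hard probabilities differ by a factor of only $5/3$, and the hard matrices $\bDe$ have rank at most $2m+1$.

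Taking $t=0$ and $h=1/m$ gives the first two lower bounds in the table. For $\ell(x)=\cos(\pi mx)/(\pi m)$ we obtain $\omega_m(\ell)=1/(\pi m)$. On the integers, the second difference of $|x|$ is twice the indicator of zero. Hence, for $\ell(x)=|x|$,
\[
\omega_m(\ell)\ge\frac2m\,2^{-m}\binom{m-2}{m/2-1}\ge c\,m^{-3/2}.
\]
The same order holds for every check loss, which is $|x|/2$ plus a linear function. For these particular losses we do not determine the exponent of $\log n$, which lies between $1$ and $3/2$.

In the low-degree model, the comparison with $\bhW$ is sharp up to a constant and does not require evaluating $\Psi_{\cF}$.

\begin{thm}\label{thm:low}
Fix $d\ge1$ and any test class $\cF$. Every low-degree weighting rule satisfies
\[
\liminf_{n\to\infty}\ \sup_{\bPi}\E S_{\cF}(\bW)\ge\frac1{48}\Psi_{\cF}(d^{-1/2})-d^{-1/2}.
\]
\end{thm}

Together with Theorem \ref{thm:spectral}, this says that the single rule $\bhW$ competes with every low-degree rule, including one designed for $\cF$. We do not claim that $\bhW$ is itself low-degree. The conversion of a bad example for a relaxation into a hard instance is in the spirit of Raghavendra (2008) and Bandeira et al.\ (2021). Our hard instance is a block model below the Kesten--Stigum threshold, where sharp low-degree recovery bounds are due to Sohn and Wein (2025) and Chin et al.\ (2025). We prove the coarser bipartite version that we need.

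\begin{cor}\label{cor:analytic}
Let $\ell$ be a loss.
\begin{enumerate}
\item[(a)] If $\ell$ is real analytic on $[-1,1]$, then $\sup_{\bPi}\E S_\ell(\bhW)=O(d^{-a})$ for some $a>0$.
\item[(b)] If $\ell$ is not real analytic on $(-1,1)$, then for every $a>0$ there are arbitrarily large $d$ for which every low-degree rule has $\liminf_n\sup_{\bPi}\E S_\ell(\bW)>d^{-a}$.
\item[(c)] Suppose LPN is polynomially hard and $\pi_L\le1/2$. If $\ell$ is not infinitely differentiable on $(-1,1)$, then no efficient rule has $\sup_{\bPi}\E S_\ell(\bW)=O(n^{-a})$ for any $a>0$.
\end{enumerate}
\end{cor}

For example, the pseudo-Huber loss can be balanced efficiently at a polynomial rate. Under LPN, the Huber loss with a threshold in $(0,1)$ cannot. This dichotomy parallels the classical theorem that only analytic functions operate on Fourier algebras (Helson et al., 1959).

The preceding bounds concern weights that ignore the responses. With a correctly specified target, one can avoid them by estimating $\bAz$ with the squared loss and substituting the estimate. Under misspecification, the responses do not remove the gap.

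\begin{thm}\label{thm:est}
Fix $s\ge1$.
\begin{enumerate}
\item[(a)] For all $\bPi$ and $\bAz\in\mathcal M_s$, both $\E\,\mathcal E(\bhA_{\bW^\diamond})$ and $\E\,\mathcal E(\bhA_{\bW^\dagger})$ are at most $Cd^{-1/2}$.
\item[(b)] For all $\bPi$ and $\bAz\in\mathcal M_s$, $\ \E\,\mathcal E(\bhA_{\bhW})\le C_s\{\log(2d)\}^{-2s}$.
\item[(c)] Suppose Assumption \ref{ass:lpn} holds and $\pi_L\le1/2$. For every efficient estimator $\bhA=\bhA(\bT,\bT\circ\bm Y)$ and all large $n$, there are $\bAz\in\mathcal M_s$ and $\bPi\in\{\pi_L,5\pi_L/3\}^{n\times n}$ such that, with responses $Y_{ij}\in\{-1,1\}$,
\[
\E\,\mathcal E(\bhA)\ge c_s\,m^{-2s}.
\]
\end{enumerate}
\end{thm}

In (c), the estimator need not return a matrix of small max norm. In the hard instances, either larger entries of $\bAz$ are observed more often or smaller entries are. An efficient method cannot tell which is the case, so it does not know in which direction to correct.

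\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Bandeira, A.\ S., Banks, J., Kunisky, D., Moore, C.\ and Wein, A.\ S.\ (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}.

Blum, A., Furst, M., Kearns, M.\ and Lipton, R.\ (1993). Cryptographic primitives based on hard learning problems. \emph{CRYPTO}.

Blum, A., Kalai, A.\ and Wasserman, H.\ (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J.\ ACM} 50.

Chen, X., Niu, X., Xu, G.\ and Zhu, J.\ (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Cheng, Y.\ and Ge, R.\ (2018). Non-convex matrix completion against a semi-random adversary. \emph{COLT}.

Chin, B., Mossel, E., Sohn, Y.\ and Wein, A.\ S.\ (2025). Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}.

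DeVore, R.\ A.\ and Lorentz, G.\ G.\ (1993). \emph{Constructive Approximation}. Springer.

Dodis, Y., Kalai, Y.\ T.\ and Lovett, S.\ (2009). On cryptography with auxiliary input. \emph{STOC}.

Foucart, S., Kryakin, Y.\ and Shadrin, A.\ (2009). On the exact constant in the Jackson--Stechkin inequality for the uniform metric. \emph{Constr.\ Approx.} 29.

Goldreich, O.\ and Levin, L.\ (1989). A hard-core predicate for all one-way functions. \emph{STOC}.

Heiman, E., Schechtman, G.\ and Shraibman, A.\ (2014). Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45.

Helson, H., Kahane, J.-P., Katznelson, Y.\ and Rudin, W.\ (1959). The functions which operate on Fourier transforms. \emph{Acta Math.} 102.

Kalai, A., Klivans, A., Mansour, Y.\ and Servedio, R.\ (2008). Agnostically learning halfspaces. \emph{SIAM J.\ Comput.} 37.

Kelner, J., Li, J., Liu, A., Sidford, A.\ and Tian, K.\ (2024). Semi-random matrix completion via flow-based adaptive reweighting. \emph{NeurIPS}.

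Le, C.\ M., Levina, E.\ and Vershynin, R.\ (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.

Ma, W.\ and Chen, G.\ H.\ (2019). Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS}.

Mao, X., Wong, R.\ K.\ W.\ and Chen, S.\ X.\ (2021). Matrix completion under low-rank missing mechanism. \emph{Statist.\ Sinica} 31.

Raghavendra, P.\ (2008). Optimal algorithms and inapproximability results for every CSP? \emph{STOC}.

Robins, J.\ M.\ and Ritov, Y.\ (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat.\ Med.} 16.

Schnabel, T., Swaminathan, A., Singh, A., Chandak, N.\ and Joachims, T.\ (2016). Recommendations as treatments: debiasing learning and evaluation. \emph{ICML}.

Schramm, T.\ and Wein, A.\ S.\ (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann.\ Statist.} 50.

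Shalev-Shwartz, S., Shamir, O.\ and Sridharan, K.\ (2011). Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J.\ Comput.} 40.

Sohn, Y.\ and Wein, A.\ S.\ (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Srebro, N.\ and Shraibman, A.\ (2005). Rank, trace-norm and max-norm. \emph{COLT}.

Verchand, K.\ A., Pensia, A., Haque, S.\ and Kuditipudi, R.\ (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Vershynin, R.\ (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., Wong, R.\ K.\ W., Mao, X.\ and Chan, K.\ C.\ G.\ (2021). Matrix completion with model-free weighting. \emph{ICML}. arXiv:2106.05850.

\endgroup

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

The cited results (R1)--(R4) are stated in Section \ref{sec:useful}.

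\section{Proof of Lemma \ref{lem:approx}}

\paragraph{Part (a).}
Let $\mathcal S$ be the set of vectors in $\{0,1\}^{2m}$ with exactly $m$ ones. Inner products of binary vectors are taken in the integers. If $a\in\mathcal S$ and $b$ is uniform on $\{0,1\}^{2m}$, then $\langle a,b\rangle$ is Binomial$(m,1/2)$. For $h\ge0$ and $|t|+mh\le1$, put
\begin{equation}\label{eq:delta}
\Delta_{ab}=t+h\big(\langle a,b\rangle-m/2\big)=t+\frac h2\langle a,2b-\mathbf 1\rangle .
\end{equation}
Then $\|\bDe\|_{\max}\le|t|+(h/2)\sqrt m\sqrt{2m}\le1$.

The matrix $H_{ab}=(-1)^{\langle a,b\rangle}$ has $q_1=\binom{2m}{m}\ge2^m\ge d$ orthogonal rows of length $q_2=4^m$. Thus $\|\bm H\|=\sqrt{q_2}\le d^{-1/2}\sqrt{q_1q_2}$. The matrix $\bK=\bJ+\bm H$ is nonnegative, and $\langle\bK-\bJ,\ell(\bDe)\rangle/(q_1q_2)=\nabla_h^m\ell(t)$. Repeating each row $q_2$ times and each column $q_1$ times makes the matrices square and preserves these normalized quantities.

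\paragraph{Part (b).}
Let $P$ be the best approximation of degree $k$, so that $|P|\le2$ on $[-1,1]$. Its Chebyshev coefficients are at most $4$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence \eqref{eq:max} gives
\begin{equation}\label{eq:poly}
\|P(\bDe)\|_{\max}\le4\sum_{j=0}^k3^j\le6\cdot3^k\qquad\text{whenever }\|\bDe\|_{\max}\le1 .
\end{equation}
Let $\bK$ be nonnegative with $\|\bK-\bJ\|\le\lambda q$ and $\lambda\le1$. By spectral--nuclear duality and \eqref{eq:max}, we have $q^{-2}|\langle\bK-\bJ,P(\bDe)\rangle|\le6\cdot3^k\lambda$. Also $q^{-2}\langle\bK,\bJ\rangle\le1+\lambda\le2$, so $\ell-P$ contributes at most $3E_k(\ell)$.

\paragraph{Part (c).}
Since $E_k\le1$, we may assume that $m$ is large in terms of $\rho$. Put $h_1=(1-\rho)/(2m)$ and $N=\lceil2^{m/4}\rceil$, so that $0<\log(Nh_1)\le m$. Extend $\ell$ to a $1$-Lipschitz, $2\pi$-periodic function bounded by one. By (R3) there is a real trigonometric polynomial $f(x)=\sum_{|j|\le N}c_je^{\mathrm ijx}$ with $\|f-\ell\|_\infty\le C/N$. In particular, $|c_j|\le C$.

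We express the high frequencies of $f$ through its differences. The operator $(-1)^{m/2}\nabla_h^m$ multiplies $e^{\mathrm ijx}$ by $\sin^m(hj/2)$. Let
\[
v(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2e^{-y^2/(2m)} .
\]
Then $\int v\le1$ and $\int_{|y|>m}v\le e^{-m/2}$. For a standard normal variable $G$,
\[
\widehat v(u)=\int v(y)e^{-\mathrm iuy}\,dy=\E\Big(1-\frac{|u+G/\sqrt m|}{2\pi}\Big)_+ .
\]
The function $\psi(u)=\sin^m(u/2)\,\widehat v(u)$ is even and nonnegative. It is at most $2^{-m/2}$ unless $\pi/2\le|u|\le3\pi/2$. To see this, use the sine factor for $|u|\le5\pi/2$ and the Gaussian tail for larger $|u|$. Moreover, $\psi(u)\ge c$ for $|u-\pi|\le m^{-1/2}$. Therefore
\[
I:=\int_{\pi/2}^{3\pi/2}\psi(u)\frac{du}u\ge c\,m^{-1/2}.
\]
Define
\[
Rf(x)=\frac{(-1)^{m/2}}I\int_{1/N}^{h_1}\int v(y)\,\nabla_h^mf(x-hy)\,dy\,\frac{dh}h .
\]
If $|x|\le\rho$, $|y|\le m$ and $h\le h_1$, then $|x-hy|+mh\le1$. Consequently,
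\begin{equation}\label{eq:R}
\sup_{|x|\le\rho}|Rf(x)|\le Cm^{3/2}\big\{\omega_m(\ell)+N^{-1}+e^{-m/2}\big\}.
\end{equation}

The operator $R$ multiplies $e^{\mathrm ijx}$ by $M_j=I^{-1}\int_{1/N}^{h_1}\psi(hj)\,dh/h$. With $\theta=Cm^{3/2}2^{-m/2}$, we have $0\le M_j\le1+\theta$ for all $j$. Put $j_1=3\pi/(2h_1)\le C_\rho m$. If $j_1\le|j|\le N$, the range of $h|j|$ contains $[\pi/2,3\pi/2]$, so $1\le M_j\le1+\theta$. Hence $f-Rf$ is uniformly within $CN\theta$ of
\[
\sum_{|j|<j_1}(1-M_j)c_je^{\mathrm ijx}.
\]
Replace each exponential by its Taylor polynomial of degree $\lceil2ej_1\rceil$. On $[-1,1]$, this changes the sum by at most $C_\rho m2^{-m}$. Combining these errors with \eqref{eq:R} proves (c). \qed

\section{Proofs of Theorems \ref{thm:ideal} and \ref{thm:spectral}}

The first lemma is a finite-variance version of the dual max-norm bound of Wang et al.\ (2021).

\begin{lem}\label{lem:noise}
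If $\bK$ is fixed and the entries of $\bm\epsilon$ are independent and centered with variance at most one, then $\E\sup_{\|\bm U\|_{\max}\le1}\langle\bK\circ\bm\epsilon,\bm U\rangle\le C\sqrt n\,\|\bK\|_F$.
\end{lem}

\begin{proof}
By (R1), it suffices to maximize over at most $4^n$ sign matrices. Symmetrize with independent signs and condition on $\bm\epsilon$. The sub-Gaussian maximal inequality gives the bound $C\sqrt n\,\|\bK\circ\bm\epsilon\|_F$. Finally, $\E\|\bK\circ\bm\epsilon\|_F\le\|\bK\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
Let $\bK=\bT\circ\bW^\diamond$, so that $\E\bK=\bJ$ and $\E\|\bK\|_F^2\le n^2/\pi_L$. The class $\cF_{\Lip}$ is symmetric. If $\bm G$ has independent standard normal entries, symmetrization gives
\[
n^2\,\E S_{\Lip}(\bW^\diamond)\le C\,\E\sup_\phi Z_\phi,\qquad Z_\phi=\sup_{\bm U,\bm V}\langle\bm G\circ\bK,\phi(\bm U,\bm V)\rangle .
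\]
Condition on $\bK$. We have $\{\phi(u,v)-\phi(u',v')\}^2\le2(u-u')^2+2(v-v')^2$. The Sudakov--Fernique inequality and Lemma \ref{lem:noise} therefore give $\E Z_\phi\le C\sqrt n\|\bK\|_F$. Each $Z_\phi$ is a $\|\bK\|_F$-Lipschitz function of $\bm G$.

The admissible functions $\phi$ have an $n^{-1/2}$-net of size $e^{Cn}$ in the uniform norm. Indeed, on a grid of $O(n)$ points, each rounded value has $O(1)$ possibilities given that of a neighbor. By Gaussian concentration, the expected maximum of $Z_\phi$ over this net is at most $C\sqrt n\|\bK\|_F$. Passing to the net costs at most $n^{-1/2}\sum K_{ij}|G_{ij}|$. Averaging over $\bK$ yields
\[
\E S_{\Lip}(\bW^\diamond)\le Cn^{-2}\big(n^{3/2}\pi_L^{-1/2}+n^{3/2}\big)\le Cd^{-1/2}.
\]

The variance of $\|\bK\|_F^2$ is at most $n^2/\pi_L^3$. By Chebyshev's inequality, $\bW^\diamond\in\mathcal W$ with probability at least $1-1/n$. On this event, $S_{\Lip}(\bW^\dagger)\le S_{\Lip}(\bW^\diamond)$. In all cases, $S_{\Lip}(\bW^\dagger)\le S_{\Lip}(\bJ)\le1$.
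\end{proof}

\begin{lem}\label{lem:lambda}
The variable $\widehat\lambda=\|\bT\circ\bhW-\bJ\|/n$ satisfies $\widehat\lambda\le1$ and $\E\widehat\lambda\le Cd^{-1/2}$.
\end{lem}

\begin{proof}
Feasibility of $\bJ$ gives $\widehat\lambda\le1$. Thin $\bT$ independently to obtain $\bT^0\le\bT$, with independent Bernoulli entries of means $\pi_L(1-\pi_{ij})$. Form $\bT^1$ by setting to zero every row and column of $\bT^0$ that contains more than $4d$ ones.

By the Chernoff bound, a given row is deleted with probability at most $e^{-2d}$. The rows are independent, so Chebyshev's inequality shows that more than $5n/d$ rows are deleted with probability at most $1/n$. The same holds for columns. Applying (R2) to the bipartite graph on $2n$ vertices gives $\|\bT^1-\E\bT^0\|\le C\sqrt d$ with probability at least $1-C/n$. Also, $\|\bT-\bPi\|\le C\sqrt n$ with probability at least $1-2e^{-n}$, since its entries are independent, centered and bounded (Vershynin, 2018, Theorem 4.4.5).

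Take $\bW=\bJ+\bT^1/\pi_L$. It lies in $\mathcal W$, because $\|\bT\circ\bW\|_F\le n+\sqrt{4nd}/\pi_L\le3n/\sqrt{\pi_L}$. Moreover,
\[
\bT\circ\bW-\bJ=(\bT-\bPi)+(\bT^1-\E\bT^0)/\pi_L .
\]
Thus $\widehat\lambda\le Cd^{-1/2}$ with probability at least $1-C/n$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
By definition, $S_{\cF}(\bhW)\le\Psi_{\cF}(\widehat\lambda)$. Replacing $\bK$ by $\bJ+\theta(\bK-\bJ)$ shows that $\Psi_{\cF}(\theta\lambda)\ge\theta\Psi_{\cF}(\lambda)$ for $0<\theta\le1$. Since $\Psi_{\cF}$ is nondecreasing,
\[
\Psi_{\cF}(\widehat\lambda)\le(1+\sqrt d\,\widehat\lambda)\,\Psi_{\cF}(d^{-1/2}).
\]
Lemma \ref{lem:lambda} proves the first claim, and Lemma \ref{lem:approx}(b) gives the second. For the third, apply the first claim to the union of all the loss classes. Then use Lemma \ref{lem:approx}(b) with $k=\lfloor\frac14\log_3d\rfloor$, and the bound $E_k(\ell)\le C/(k+1)$ from (R3).
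\end{proof}

\section{Proofs of Theorems \ref{thm:lpn} and \ref{thm:low} and Corollary \ref{cor:analytic}}

Both theorems rest on one observation: weights that are uncorrelated with the test values among the observed entries leave the selection bias in place.

\begin{lem}\label{lem:blind}
Let $(\bPi,\bF)$ be random, with $\bF\in\cF$. Suppose $\mu_0=\E F_{ij}$ and $\mu_1=\E(F_{ij}\mid T_{ij}=1)$ do not depend on $(i,j)$. Put $\zeta=|n^{-2}\sum_{i,j}\E\{T_{ij}W_{ij}(F_{ij}-\mu_1)\}|$. Then
\[
\E S_{\cF}(\bW)\ge(|\mu_1-\mu_0|-\zeta)/2 .
\]
\end{lem}

\begin{proof}
By re-indexing, $z\bJ\in\cF$ whenever $z$ is an entry of a member of $\cF$. Since $\mu_1$ is an average of such entries, $n^{-2}|\langle\bT\circ\bW-\bJ,\mu_1\bJ\rangle|\le S_{\cF}(\bW)$. Therefore
\[
2\,\E S_{\cF}(\bW)\ge\big|n^{-2}\,\E\langle\bT\circ\bW-\bJ,\bF-\mu_1\bJ\rangle\big|\ge|\mu_1-\mu_0|-\zeta.\qedhere
\]
\end{proof}

\subsection{Efficient Rules}\label{sec:lpn}
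Draw $a_1,\dots,a_n$ uniformly from $\mathcal S$ and $b_1,\dots,b_n$ uniformly from $\{0,1\}^{2m}$, all independently. Let
\[
X_{ij}=\langle a_i,b_j\rangle,\qquad\chi_{ij}=(-1)^{X_{ij}},\qquad Q_{ij}=\chi_{ij}\xi_{ij},
\]
where the $\xi_{ij}$ are independent signs with mean $1/2$. Let $\bm Q^{(ij)}$ be obtained from $\bm Q$ by replacing every entry other than $(i,j)$ with an independent uniform sign.

The next lemma adapts the search-to-decision reduction for LPN (Blum et al., 1993) to allow one integer inner product to be revealed. Side information about an LPN secret is studied more generally by Dodis et al.\ (2009). Circuits below represent real constants and probabilities to precision $2^{-n}$, which changes expectations by $n^{-\omega(1)}$.

\begin{lem}\label{lem:leak}
Under Assumption \ref{ass:lpn}, every efficient real-valued statistic $f$ satisfies
\[
\big|\E f(\bm Q,X_{ij})-\E f(\bm Q^{(ij)},X_{ij})\big|=n^{-\omega(1)}
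\]
for every sequence of positions $(i,j)$.
\end{lem}

\begin{proof}
After rescaling and randomized rounding, it suffices to consider statistics with values in $\{0,1\}$.

\emph{One secret.} Let $a^*$ be uniform on $\mathcal S$, and let $N$ be polynomial in $n$. We claim that, even given $a^*$ and the integer $\langle a^*,b\rangle$, no efficient test distinguishes $N$ LPN samples from $N$ samples with uniform signs.

Suppose a test has advantage $\eta\ge n^{-C}$ for infinitely many $n$. Replace the signs by uniform signs one at a time. Some replacement changes the acceptance probability by at least $\eta/N$. Write the test at that step as $D(z,a,y)$. Here $(a,y)$ is the sample being changed, and $z$ contains all other inputs and coins. Given $(b,z)$, the vector $a$ is uniform. The change in acceptance probability equals
\[
\frac14\,\E\big[(-1)^{\langle a,b\rangle}\{D(z,a,1)-D(z,a,-1)\}\big].
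\]
Thus the function in braces has a Fourier coefficient at $b$ of expected absolute value at least $4\eta/N$. With probability at least $2\eta/N$, this coefficient has absolute value at least $2\eta/N$. The same is then true for one of the two sign-valued functions $2D(z,\cdot,\pm1)-1$.

An LPN solver can draw $a^*$, guess $\langle a^*,b\rangle$ among its $m+1$ possible values, and form $z$ from its samples. It applies (R4) to both functions and outputs a random member of the resulting lists. It finds $b$ with inverse polynomial probability, contradicting Assumption \ref{ass:lpn}.

\emph{Restricting the samples.} A uniform vector lies in $\mathcal S$ with probability at least $1/(2m+1)$. Hence $n^2(2m+1)$ samples contain $n$ such vectors, except with probability at most $ne^{-n}$. Discarding the others extends the claim to $n$ samples whose vectors are uniform on $\mathcal S$.

\emph{All columns.} Pass from $\bm Q$ to $\bm Q^{(ij)}$ one column at a time. A test that knows $a_1,\dots,a_n$ can generate all the other columns by drawing their secrets itself. For a column other than $j$, take $a_1,\dots,a_n$ and that column from the samples. For column $j$, take $a_i=a^*$ and $X_{ij}=\langle a^*,b\rangle$, generate $Q_{ij}$ from $X_{ij}$, and take the other $n-1$ vectors and signs from the samples. A test with inverse polynomial advantage would retain such an advantage at one of these $n$ steps, contradicting the claim.
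\end{proof}

Circuits may hardwire a worst-case position and other short parameters for each $n$. The bound in Lemma \ref{lem:leak} is therefore uniform over such choices.

\begin{proof}[Proof of Theorem \ref{thm:lpn}]
Put $p=4\pi_L/3$ and use the prior
\begin{equation}\label{eq:prior}
\pi_{ij}=p(1+\chi_{ij}/4)\in\{\pi_L,5\pi_L/3\}.
\end{equation}
The pattern can be generated from $\bm Q$ by setting $T_{ij}=1$ independently with probability $p(1+Q_{ij}/2)\le1$. For $0\le r\le m$,
\[
\nu_r:=\Pr(X_{ij}=r\mid T_{ij}=1)=2^{-m}\binom mr\Big\{1+\frac{(-1)^r}4\Big\}.
\]
If $\bm Q^{(ij)}$ is used in place of $\bm Q$, the other entries of $\bT$ become independent of $(X_{ij},T_{ij})$. The statistic $T_{ij}W_{ij}(\mathbf 1\{X_{ij}=r\}-\nu_r)$ then has mean zero. By Lemma \ref{lem:leak}, under the actual law,
\begin{equation}\label{eq:uncorr}
\max_{i,j,r}\big|\E\big[T_{ij}W_{ij}(\mathbf 1\{X_{ij}=r\}-\nu_r)\big]\big|=n^{-\omega(1)} .
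\end{equation}

Fix $\ell$, $t$ and $h\ge0$ with $|t|+mh\le1$. By \eqref{eq:delta}, the matrix $F_{ij}=\ell(t+h(X_{ij}-m/2))$ belongs to the test class of $\ell$. In the notation of Lemma \ref{lem:blind}, we have $\mu_1-\mu_0=\frac14\nabla_h^m\ell(t)$. Multiplying the expectations in \eqref{eq:uncorr} by $\ell(t+h(r-m/2))$ and summing over $r$ gives $\zeta=n^{-\omega(1)}$, uniformly in $\ell,t,h$. Lemma \ref{lem:blind} proves the first assertion.

Assumption \ref{ass:lpn} forces $m/\log n\to\infty$, since $b$ can be guessed. The second assertion therefore follows from Lemma \ref{lem:approx}(c).
\end{proof}

\subsection{Low-degree Rules}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Step 1: the missing mechanism.} Put $\lambda=d^{-1/2}$. Choose a pair $(\bK,\bF^0)$ of size $q$ attaining at least half of $\Psi_{\cF}(\lambda)$. Regard $H=\bK-\bJ\ge-1$ and $F^0$ as functions of independent uniform labels $x,y\in\{1,\dots,q\}$. As a kernel on $L^2$, $H$ has operator norm at most $\lambda$.

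We first remove the row and column effects of $H$. The row mean $r(x)=\E_yH(x,y)$ satisfies $\E r^2\le\lambda^2$. Since $|H|\le H+2$,
\[
\E\big[|H|\mathbf 1\{r(x)>1\}\big]\le\E\big[(r+2)\mathbf 1\{r>1\}\big]\le3\lambda^2 .
\]
The same holds for columns. Form $H'$ by setting to zero all rows and columns whose mean exceeds one. Then $H'\ge-1$, its norm is at most $\lambda$, and $\E|H-H'|\le6\lambda^2$. Because $H'\le H+1$, its row and column means are at most $2$.

Form $H''$ by subtracting these means from $H'$ and adding back its grand mean. Then $H''\ge-6$, its norm is at most $\lambda$, and $\E|H'-H''|\le2\lambda$. The kernel $\Gamma=H''/12$ therefore has zero row and column means, is at least $-1/2$, and has norm at most $\lambda_0=\lambda/12$. Moreover,
\begin{equation}\label{eq:bias}
|\E\,\Gamma F^0|\ge\big\{\Psi_{\cF}(\lambda)/2-8\lambda\big\}/12 .
\end{equation}

Draw independent uniform labels $x_1,\dots,x_n,y_1,\dots,y_n$. With $p=2d/n$, set
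\[
\pi_{ij}=p\{1+\Gamma(x_i,y_j)\},\qquad F_{ij}=F^0(x_i,y_j).
\]
The constant $B=\max(1,\|\Gamma\|_\infty)$ does not depend on $n$. For large $n$, we have $d/n\le\pi_{ij}\le4Bd/n\le1/2$. Also $\bF\in\cF$ and $\mu_1-\mu_0=\E\,\Gamma F^0$. By \eqref{eq:bias} and Lemma \ref{lem:blind}, it remains to prove that $\zeta\to0$.

\emph{Step 2: reduction to cumulants.} We use the method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). Fix a position $e_0=(i,j)$, and let $f$ be $W_{ij}$ with $T_{ij}$ set to one. Put $G=\{1+\Gamma(x_i,y_j)\}(F_{ij}-\mu_1)$. Then $\E G=0$, $|G|\le4B$, and
\begin{equation}\label{eq:f}
\E\{T_{ij}W_{ij}(F_{ij}-\mu_1)\}=p\,\E(fG),\qquad \E(T_{ij}W_{ij}^2)\ge\frac p2\,\E f^2 .
\end{equation}
For a set $\alpha$ of positions not containing $e_0$, let $c_\alpha$ be the joint cumulant of $G$ and $(\pi_e)_{e\in\alpha}$. Define
\[
U=\sum_{|\alpha|\le n^{1/30}}c_\alpha\prod_{e\in\alpha}\frac{T_e-\pi_e}{\pi_e(1-\pi_e)} .
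\]
Let $\beta$ be another such set with $|\beta|\le n^{1/30}$. Conditioning on the labels and using the moment--cumulant formula,
\[
\E\Big(U\prod_{e\in\beta}T_e\Big)=\sum_{\alpha\subseteq\beta}c_\alpha\,\E\prod_{e\in\beta\setminus\alpha}\pi_e=\E\Big(G\prod_{e\in\beta}\pi_e\Big)=\E\Big(G\prod_{e\in\beta}T_e\Big).
\]
Hence $\E(fG)=\E(fU)$. The summands of $U$ are orthogonal given the labels, and $c_\emptyset=0$. Therefore
\begin{equation}\label{eq:U}
\E U^2\le\sum_{1\le|\alpha|\le n^{1/30}}c_\alpha^2\,(4/p)^{|\alpha|}.
\end{equation}

\emph{Step 3: bounding the cumulants.} View a nonempty $\alpha$ as a bipartite graph on the rows and columns, and call the endpoints of $e_0$ roots. Write $\Gamma_e$ for $\Gamma$ evaluated at the labels of the endpoints of $e$. Then $c_\alpha$ is $p^{|\alpha|}$ times the joint cumulant of $G$ and $(\Gamma_e)_{e\in\alpha}$. This cumulant is a sum over set partitions of these variables. A partition with $l$ blocks contributes $(-1)^{l-1}(l-1)!$ times the product of the moments of its blocks.

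The cumulant vanishes if $\alpha\cup\{e_0\}$ is disconnected, by independence. It also vanishes if a non-root vertex has degree one, because $\Gamma$ has zero row and column means. Consider the remaining graphs. Let $b$ be the number of non-root vertices of degree at least three. Cutting $\alpha$ at these vertices and at the roots divides it into $t$ paths, possibly closed, whose interior vertices have degree two.

Put $w=t-b$, which is the cycle rank of $\alpha\cup\{e_0\}$. That graph is not a tree, since it has at least two edges and its only possible leaves are the two adjacent roots. Hence $w\ge1$. Counting ends of paths gives $2t\ge3b$, and so $t\le3w$.

Fix the endpoint labels of a path of length $L$ and average the product of its $\Gamma_e$ over the interior labels. The result has absolute value at most $B$ if $L=1$, and at most $B^2\lambda_0^{L-2}$ if $L\ge2$. Both bounds are at most $M\lambda_0^L$, where $M=(B/\lambda_0)^2$. A partition that separates two consecutive edges of a path contributes zero. The other partitions are partitions of $t+1$ objects, and their absolute coefficients sum to at most $(t+1)^{t+1}$. Thus
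\[
|c_\alpha|\le4B\,(t+1)^{t+1}M^t\,(p\lambda_0)^{|\alpha|}.
\]

To specify such a graph with $L$ edges in total, choose its $b$ vertices of high degree, the endpoints and lengths of its paths, and the $L-t$ interior vertices. The number of choices is at most
\[
(2n)^b(b+2)^{2t}\,2^L\,(2n)^{L-t}\le(4n)^Ln^{-w}(t+1)^{2t}.
\]
We have $16np\lambda_0^2=2/9$, $\ t+1\le2n^{1/30}$, and $4t+2\le14w$. Summing \eqref{eq:U} over $L$ and $t$ gives
\[
\E U^2\le16B^2\sum_{w\ge1}3w\Big\{\frac{M^6(2n^{1/30})^{14}}n\Big\}^w=O(n^{-8/15}).
\]
Finally, \eqref{eq:f}, the Cauchy--Schwarz inequality and $\E\|\bT\circ\bW\|_F^2\le n^{7/2}$ give
\[
\zeta\le\sqrt{2p}\,\big(n^{-2}\,\E\|\bT\circ\bW\|_F^2\big)^{1/2}\,O(n^{-4/15})=O(n^{1/4-4/15})\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
For (a), the errors $E_k(\ell)$ decay geometrically by (R3). Take $k=\lfloor\frac14\log_3d\rfloor$ in Theorem \ref{thm:spectral}.

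Suppose the conclusion of (b) fails. Then Theorem \ref{thm:low} gives $\Psi_\ell(d^{-1/2})\le96d^{-a}$ for some $a\in(0,1/2]$ and all large $d$. Take $d=2^m$. Lemma \ref{lem:approx}(a) and (c) show that $E_k(\ell;\rho)$ decays geometrically for each $\rho<1$. By (R3), $\ell$ is real analytic on $(-1,1)$.

For (c), suppose an efficient rule has error $O(n^{-a})$. Apply Theorem \ref{thm:lpn} with $m_n=2\lceil n^\varepsilon\rceil$. It gives $E_k(\ell;\rho)=O(k^{3/2-a/\varepsilon})$ for every $\varepsilon\in(0,1)$ and $\rho<1$. By (R3), $\ell$ is infinitely differentiable on $(-1,1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}

Write $\bK=\bT\circ\bW$ and $\bhA=\bhA_{\bW}$. Let $\bA^0$ attain the minimum in the definition of $\mathcal E$, and put $\bm D=\bhA-\bA^0$ and $u=\|\bm D\|_F/n$. Expanding the square gives $\mathcal E(\bhA)+u^2=2n^{-2}\langle\bhA-\bAz,\bm D\rangle$. The first-order condition for $\bhA$ gives $\langle\bK,(\bhA-\bAz)\circ\bm D\rangle\le\langle\bK\circ\bm\epsilon,\bm D\rangle$. Hence
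\begin{equation}\label{eq:basic}
\mathcal E(\bhA)+u^2\le\frac2{n^2}\langle\bJ-\bK,(\bhA-\bAz)\circ\bm D\rangle+\frac2{n^2}\langle\bK\circ\bm\epsilon,\bm D\rangle .
\end{equation}
For each of $\bW^\diamond$, $\bW^\dagger$ and $\bhW$, the matrix $\bK$ is independent of $\bm\epsilon$ and satisfies $\E\|\bK\|_F\le3n/\sqrt{\pi_L}$. Since $\|\bm D\|_{\max}\le2$, Lemma \ref{lem:noise} bounds the expectation of the last term by $Cd^{-1/2}$.

\paragraph{Part (a).}
The matrix $(\bhA-g(\bm Z))\circ(\bhA-\bA^0)$ is a sum of four members of $\cF_{\Lip}$. The first term on the right of \eqref{eq:basic} is therefore at most $8S_{\Lip}(\bW)$. Apply Theorem \ref{thm:ideal}.

\paragraph{Part (b).}
Let $P$ be the best approximation to $g$ of degree $k=\lfloor\frac14\log_3d\rfloor$. By (R3), its error is $\eta\le C_s(k+1)^{-s}$. By \eqref{eq:max} and \eqref{eq:poly},
\[
n^{-2}\big|\langle\bJ-\bK,(\bhA-P(\bm Z))\circ\bm D\rangle\big|\le14\cdot3^k\widehat\lambda .
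\]
We also have $n^{-2}\langle\bK,\bJ\rangle\le2$ and $n^{-2}\langle\bK,\bm D\circ\bm D\rangle\le u^2+4\widehat\lambda$. The Cauchy--Schwarz inequality gives
\[
n^{-2}\big|\langle\bJ-\bK,(g-P)(\bm Z)\circ\bm D\rangle\big|\le\eta\Big\{u+\sqrt{2(u^2+4\widehat\lambda)}\Big\}\le3\eta\big(u+\widehat\lambda^{1/2}\big).
\]
Insert both bounds in \eqref{eq:basic}, and use $6\eta u-u^2\le9\eta^2$. Lemma \ref{lem:lambda} then yields
\[
\E\,\mathcal E(\bhA)\le C(\eta^2+3^kd^{-1/2})\le C_s\{\log(2d)\}^{-2s}.
\]

\paragraph{Part (c).}
Use the variables of Section \ref{sec:lpn} and the probabilities \eqref{eq:prior}. Draw an independent uniform sign $\sigma$, and put
\[
\delta=\frac{(\pi m)^{-s}}{16},\qquad Z_{ij}=\frac{X_{ij}}m-\frac12,\qquad g(x)=\sigma\delta\Big\{\cos\big(\pi m(x+\tfrac12)\big)-\frac14\Big\}.
\]
By \eqref{eq:delta}, $\|\bm Z\|_{\max}\le1$. Thus $\bAz=g(\bm Z)\in\mathcal M_s$, and $A_{\star,ij}=\sigma\delta(\chi_{ij}-1/4)$. Given these parameters, let the $Y_{ij}$ be independent signs with means $A_{\star,ij}$, independent of $\bT$.

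We have $(1+\chi/4)(\chi-1/4)=15\chi/16$ for $\chi=\pm1$. Hence, for $y=\pm1$,
\[
\Pr(T_{ij}=1,\,Y_{ij}=y\mid\bm\chi,\sigma)=\frac p2\Big\{1+\chi_{ij}\Big(\frac14+\frac{15}{16}y\sigma\delta\Big)\Big\}.
\]
This expression is affine in $\chi_{ij}$, and $\E(2Q_{ij}\mid\bm\chi)=\chi_{ij}$. We can therefore generate the observed data from $(\bm Q,\sigma)$, independently across entries, by substituting $2Q_{ij}$ for $\chi_{ij}$. The resulting probabilities are nonnegative and sum over $y$ to at most one. If $Q_{ij}$ is replaced by a uniform sign, each of the two outcomes has probability $p/2$, whatever the value of $\sigma$.

Fix $(i,j)$. By Lemma \ref{lem:leak}, generating the data from $\bm Q^{(ij)}$ changes $\E(\widehat A_{ij}-A_{\star,ij})^2$ by $n^{-\omega(1)}$, uniformly in $(i,j)$. After this change, the data at all other positions are independent of $(A_{\star,ij},T_{ij},T_{ij}Y_{ij})$. Consequently,
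\[
\E(\widehat A_{ij}-A_{\star,ij})^2\ge\E A_{\star,ij}^2-\E\big\{\E(A_{\star,ij}\mid T_{ij},T_{ij}Y_{ij})^2\big\}-n^{-\omega(1)} .
\]
Since $\E\chi_{ij}=0$, we have $\E A_{\star,ij}^2=17\delta^2/16$. Since $\sigma$ is independent of $(\chi_{ij},T_{ij})$, we have $\E(A_{\star,ij}\mid T_{ij})=0$. Bayes' formula then gives
\[
\E(A_{\star,ij}\mid T_{ij}=1,Y_{ij}=y)=y\,\E(A_{\star,ij}^2\mid T_{ij}=1),
\]
which has absolute value at most $2\delta^2$.

The constant matrix $-(\sigma\delta/4)\bJ$ lies in the unit max-norm ball and has squared error exactly $\delta^2$ at every entry. Averaged over the prior, the excess risk is therefore at least
\[
\frac{\delta^2}{16}-4\delta^4-n^{-\omega(1)}\ge\frac{\delta^2}{32}
\]
for large $n$, because $m\le n$. Some pair $(\bAz,\bPi)$ in the support of the prior attains at least this value. \qed

\section{Useful Results}\label{sec:useful}

\paragraph{(R1) Grothendieck's inequality} (Srebro and Shraibman, 2005). The unit max-norm ball is contained in twice the convex hull of the matrices $uv^\top$ with $u,v\in\{-1,1\}^n$.

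\paragraph{(R2) Regularized random graphs} (Le et al., 2017, Theorem 2.1). Let $\bm M$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probabilities at most $\bar d/N$, where $\bar d\ge1$. The following holds with probability at least $1-1/N$. If the edges incident to any set of at most $10N/\bar d$ vertices are deleted, and the resulting graph has adjacency matrix $\bm M'$ and maximum degree $d'$, then $\|\bm M'-\E\bm M\|\le C(\sqrt{\bar d}+\sqrt{d'})$.

\paragraph{(R3) The Jackson and Bernstein theorems} (DeVore and Lorentz, 1993). A $1$-Lipschitz, $2\pi$-periodic function is uniformly within $C/N$ of a trigonometric polynomial of degree $N$. If $|g|\le1$ and $g^{(s-1)}$ is $1$-Lipschitz on $[-1,1]$, then $E_k(g)\le C_s(k+1)^{-s}$. A continuous function on a compact interval is real analytic if and only if its best polynomial approximation errors decay geometrically. If they decay faster than every power of the degree, the function is infinitely differentiable.

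\paragraph{(R4) The Goldreich--Levin algorithm} (Goldreich and Levin, 1989). Given query access to $f:\{0,1\}^k\to\{-1,1\}$ and $\tau>0$, a randomized algorithm running in time polynomial in $k$ and $1/\tau$ outputs a list. With probability at least $1/2$, the list contains every $b$ such that $|\E_af(a)(-1)^{\langle a,b\rangle}|\ge\tau$.

\end{document}
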